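\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ra}{\mathcal R}
\newcommand{\Pp}{\mathcal P^{\perp}}
\newcommand{\Df}{\mathcal D}

\title{Singular value thresholding by blocked randomized deflation:\\ a sharp error bound free of dimension, gaps and conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Yu proposed to replace singular value thresholding of an $m\times n$ matrix $A$ by a blocked randomized deflation, followed by entrywise soft-thresholding of a triangular factor. This paper asks whether the outcome approximates the thresholded matrix $X_\tau$. For a fixed block size and a fixed number $q$ of power steps, it need not: its error can exceed $\|A-X_\tau\|_F$, the error of doing nothing, by a factor of order $\sqrt n$. If the rows of the factor are shrunk instead, then for every $q\ge1$ the root-mean-square error is at most $(C/q)\|A-X_\tau\|_F$, with an absolute constant $C$. This holds for all matrices, thresholds and block sizes, with the original stopping rule and without oversampling. The rate is sharp, and no uniform bound exists for $q=0$. The proof also shows that the triangular factor of every matrix is nearly diagonal in a mean-square relative sense.
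\end{abstract}

\section{Introduction}

In matrix completion, robust principal component analysis and related applications, one repeatedly minimizes $\frac12\|X-A\|_F^2+\tau\|X\|_*$ for a data matrix $A\in\mathbb R^{m\times n}$ and a threshold $\tau>0$. Let $A=U\Sigma V^T$ be the thin singular value decomposition (SVD), with singular values $\sigma_1\ge\cdots\ge\sigma_n$. The minimizer is given by singular value thresholding (SVT) \cite{ccs}:
\begin{equation}
X_\tau={\sf shrink}(A,\tau)=U\mathscr S_\tau(\Sigma)V^T,\qquad \mathscr S_\tau(x)={\rm sgn}(x)\max(|x|-\tau,0),
\end{equation}
where $\mathscr S_\tau$ acts entrywise. As is usual for inexact proximal steps \cite{ro}, we compare the error of an approximation with the length of the step. Here
\begin{equation}\label{step}
\|A-X_\tau\|_F^2=\sum_i\min(\sigma_i^2,\tau^2).
\end{equation}

Only the singular triplets above $\tau$ are needed, but their number is unknown. Liu and Yu \cite{ly} combined the deflation of Lee, Li and Zeng \cite{llz} with the blocked randomized QB scheme \cite{mv,ygl}. Their algorithm {\sf blarank} builds an orthonormal basis $Q$ in blocks of $b$ columns. It applies $q$ power steps to each block and stops at the first singular value estimate below a threshold $\theta$. For SVT they take the QR factorization $A^TQ=PL^T$ and use
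\begin{equation}\label{ent}
X^{\rm ent}=Q\,\mathscr S_\tau(L)\,P^T .
\end{equation}
They suggest that this approximates SVT, but give no error estimate for it. Their analysis of the deflation assumes singular value gaps and accurate computed subspaces.

In the literature, randomized SVT is usually based on subspace iteration and a full decomposition of the projected matrix. Oh, Matsushita, Tai and Kweon \cite{oh} bound its error in terms of the singular values beyond a target rank, and their Frobenius bound does not take power steps into account. Inexact and randomized thresholding inside matrix completion iterations is studied in \cite{bbpp,rsvt}. The SVD can also be avoided through polar decompositions of the whole matrix \cite{be,co}. Bounds for the subspaces found by subspace iteration involve ratios of singular values \cite{gu,sa,wt}. The gap-free guarantees of Musco and Musco \cite{mm}, and those of Allen-Zhu and Li \cite{al} for deflation, need an iteration count that grows with $\log n$. Finally, the triangular factors of QLP and randomized UTV factorizations are observed to be nearly diagonal \cite{mqh,st}. None of these results says what shrinking such a factor computes when $q$ is fixed and $A$ is arbitrary.

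\medskip
{\it A. Our contributions}

The entrywise rule \eqref{ent} turns out not to be a uniform approximation of SVT. For every matrix with distinct positive singular values and $n$ divisible by $2b$, its relative error is at least $\frac12\sqrt{n/b}-1$ once $\tau$ is small, whatever $q$ is (Proposition \ref{p:ent}).

The main result is that the deflation itself is accurate enough, and only the shrinkage has to change. Let $X^{\rm row}$ be obtained by soft-thresholding the length of each row of $L$. For all $A$, $b$, $q\ge1$ and $\theta\le\tau$ we prove (Theorem \ref{t:main})
\begin{equation}\label{main}
\E\|X^{\rm row}-X_\tau\|_F^2\le\frac{C\tau^2}{q^2}\sum_i\min\Big\{1,\Big(\frac{\sigma_i}{\tau}\Big)^{2q}\Big\}\le\frac{C}{q^2}\|A-X_\tau\|_F^2 .
\end{equation}
The constant does not depend on the dimensions, the numerical rank, the block size, the gaps or $\|A\|_2/\tau$. The same theorem shows that the singular value estimates above $\tau$ have mean-square relative error $O(q^{-2})$, measured against the sum in \eqref{main}. When the deflation is run to the end, $L$ with normalized rows is within $C\sqrt n/q$ of the identity in root-mean-square Frobenius norm. The rate in \eqref{main} cannot be improved, even by computing the SVD of $L$ (Proposition \ref{p:sharp}).

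Shrinking whole rows or columns of a QR-based factor is not a new idea: it appears in the $L_{2,1}$ method of \cite{ldy}. To our knowledge, its distance from SVT has not been bounded before.

With $q$ fixed, a computed block need not be close to any singular subspace, so perturbation theory does not apply. Moreover, each inexact block raises the small singular values of the residual, and this degrades the later blocks. We control this feedback level by level. The key estimate (Theorem \ref{t:local}) says that the total loss at a level is governed by the singular values within relative distance about $1/q$ of it.

\medskip
{\it B. Notation}

Arithmetic is exact. We assume $\sigma_n>0$; otherwise $n$ is replaced by the rank. Gaussian matrices have independent standard normal entries, and null events are ignored. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change. We write $\Ra(\cdot)$ for the range, $x_+=\max(x,0)$, $M-t$ for $M-tI$, and
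\[
p=2q+1 .
\]
Eigenvalues $\lambda_i(M)$ are in decreasing order and are set to zero beyond the order of $M$. The spectral projector of $M$ for $(u,\infty)$ is $\mathbf 1[M>u]$, and $\mathbf 1[M<u]$ is defined likewise.

Let $M_{\mathcal S}$ be the compression of a positive semidefinite $M$ to a subspace $\mathcal S$ of codimension $c$, and let $\mathcal P_{\mathcal S}$ be the orthogonal projector onto $\mathcal S$. Cauchy interlacing, and Jensen's inequality in an eigenbasis of $M_{\mathcal S}$, give
\begin{gather}
\lambda_{i+c}(M)\le\lambda_i(M_{\mathcal S})\le\lambda_i(M),\label{inter}\\
\tr f(M_{\mathcal S})\le\tr\big(\mathcal P_{\mathcal S}f(M)\big)\quad\text{for convex } f.\label{jensen}
\end{gather}

\section{Blocked randomized shrinkage algorithms}

Steps 1--6 of Algorithm \ref{alg} describe {\sf blarank} of \cite{ly}, and also its stabilized version {\sf sblarank}, which is the same in exact arithmetic. Step 7 is the row shrinkage.

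\begin{algorithm}[ht]
\caption{Blocked randomized deflation with row shrinkage}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A_0=A$, block size $b$, power parameter $q$, thresholds $0\le\theta\le\tau$.
\FOR{$\ell=1,2,\ldots$, while $A_{\ell-1}\ne0$}
\STATE Draw an $n\times b$ Gaussian matrix $\Omega$. Let $Q_\ell$ be an orthonormal basis of the range of $(A_{\ell-1}A_{\ell-1}^T)^qA_{\ell-1}\Omega$.
\STATE Rotate $Q_\ell$ so that $H_\ell=Q_\ell^TAA^TQ_\ell$ is diagonal with decreasing entries.
\STATE If some diagonal entries are below $\theta^2$, delete their columns and leave the loop.
\STATE Set $A_\ell=(I-Q_\ell Q_\ell^T)A_{\ell-1}$.
\ENDFOR
\STATE With $Q=[Q_1~Q_2~\cdots]=[\hat u_1~\cdots~\hat u_r]$ and $\hat\sigma_j=\|A^T\hat u_j\|_2$, return
\[X^{\rm row}=Q\,{\rm diag}\big((1-\tau/\hat\sigma_j)_+\big)\,Q^TA .\]
\end{algorithmic}
\end{algorithm}

The estimates $\hat\sigma_j$ are the row lengths of both $L$ and $Q^TA$, and step 3 has already computed them. Thus $X^{\rm row}$ needs no factorization of $Q^TA$. For comparison, let
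\[
X^{\rm svd}=Q\,{\sf shrink}(Q^TA,\tau).
\]

We first reduce all errors to one scalar. Define the convex function
\begin{equation}\label{psi}
\psi(x)=\int_1^\infty\frac{(x-t)_+}{t^2}\,dt=\begin{cases}x-1-\log x,&x\ge1,\\0,&x<1,\end{cases}
\end{equation}
and the {\it defect}
\[
\Df=\sum_{i=1}^n\psi(\sigma_i^2/\tau^2)-\sum_{j=1}^r\psi(\hat\sigma_j^2/\tau^2).
\]
Put $\hat\sigma_j=0$ for $j>r$, and let $\hat\sigma_{(1)}\ge\cdots\ge\hat\sigma_{(n)}$ be the sorted estimates. The next proof uses the doubly stochastic matrix of Hoffman and Wielandt \cite{hw}.

\begin{theorem}\label{t:det}
For any $Q$ with orthonormal columns in $\Ra(A)$, each of the quantities
\begin{equation}\label{three}
\frac{\|X^{\rm row}-X_\tau\|_F^2}{\tau^2},\qquad \frac{\|X^{\rm svd}-X_\tau\|_F^2}{\tau^2},\qquad \sum_{j=1}^n\Big(\frac{\max(\sigma_j,\tau)}{\max(\hat\sigma_{(j)},\tau)}-1\Big)^2
\end{equation}
is at most $\Df$. If $r=n$, $\tau\le\sigma_n$ and $L$ has positive diagonal, then also $\|\widehat\Sigma^{-1}L-I\|_F^2\le\Df$, where $\widehat\Sigma={\rm diag}(\hat\sigma_j)$.
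\end{theorem}

\begin{proof}
Scale so that $\tau=1$, and extend the $\hat u_j$ to an orthonormal basis of $\Ra(A)$. With $u_i$ the columns of $U$, the numbers $\pi_{ij}=(u_i^T\hat u_j)^2$ form a doubly stochastic matrix. Put $a_i=\max(\sigma_i,1)$, $\hat a_j=\max(\hat\sigma_j,1)$ and
\[
B(x,y)=\psi(x)-\psi(y)-\psi'(y)(x-y).
\]
This is the integral of $|x-t|t^{-2}$ over those $t\ge1$ that lie between $x$ and $y$. Hence it does not increase when $x,y$ are replaced by $\max(x,1),\max(y,1)$. We have $\sum_i\pi_{ij}\sigma_i^2=\hat\sigma_j^2$ for $j\le r$, and $\psi(0)=\psi'(0)=0$. Therefore
\begin{equation}\label{breg}
\Df=\sum_{i,j}\pi_{ij}B(\sigma_i^2,\hat\sigma_j^2)\ge\sum_{i,j}\pi_{ij}\Big(\frac{a_i^2}{\hat a_j^2}-1-2\log\frac{a_i}{\hat a_j}\Big).
\end{equation}
Since $x^2-1-2\log x\ge(x-1)^2$, expansion in the bases $\{\hat u_j\}$ and $V$ gives
\begin{equation}\label{exact}
\|X^{\rm row}-X_\tau\|_F^2=\sum_{i,j}\pi_{ij}\sigma_i^2\Big(\frac1{a_i}-\frac1{\hat a_j}\Big)^2\le\sum_{i,j}\pi_{ij}\Big(1-\frac{a_i}{\hat a_j}\Big)^2\le\Df .
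\end{equation}
The matrix $X^{\rm svd}$ is the row shrinkage for the basis of $\Ra(Q)$ that diagonalizes $Q^TAA^TQ$. By \eqref{jensen}, that basis has defect at most $\Df$.

In the last sum of \eqref{breg}, only the terms $a_i^2/\hat a_j^2$ depend on the choice of doubly stochastic matrix. By Birkhoff's theorem and the rearrangement inequality, the sum is smallest for the sorted matching. This bounds the third quantity.

Finally, let $r=n$ and $\sigma_n\ge1$. Then all $\hat\sigma_j\ge1$, $\sum\hat\sigma_j^2=\sum\sigma_i^2$ and $\prod L_{jj}=\prod\sigma_i$. Hence
\[
\|\widehat\Sigma^{-1}L-I\|_F^2=2\sum_j(1-L_{jj}/\hat\sigma_j)\le2\sum_j\log(\hat\sigma_j/L_{jj})=\Df.\qedhere
\]
\end{proof}

\section{Deflation loss and shrinkage error}

In this section $q\ge1$, and we bound $\E\Df$. We treat one block, then the deflation without stopping, and then the stopping rule. We begin with known facts on Gaussian matrices.

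\begin{lemma}[{\cite[Propositions A.3, 10.1, 10.3]{hmt}, \cite[Theorem II.13]{ds}}]\label{l:known}
Let $\Omega$ be an $h\times c$ Gaussian matrix and let $u>0$.
\begin{enumerate}
\item[(i)] If $h\ge c$ and $j=h-c+1$, then $\Prob\{\sigma_{\min}(\Omega)\le u\}\le(2\pi j)^{-1/2}(e\sqrt h\,u/j)^j$.
\item[(ii)] If $\|D\|_2\le1$, then $\Prob\{\|D\Omega\|_2\ge\|D\|_F+\sqrt c+u\}\le e^{-u^2/2}$.
\item[(iii)] If $h\ge c$, then $\Prob\{\sigma_{\min}(\Omega)\le\sqrt h-\sqrt c-u\}\le e^{-u^2/2}$.
\end{enumerate}
\end{lemma}

Part (i) is stated in \cite{hmt} for $c\ge2$. For $c=1$ it follows by bounding the Gaussian density on a ball by its maximum.

Let $\varphi(x)=x/(1+x)$. The next lemma estimates a sum of squared sines. The same product of Frobenius norms occurs in the bound of Wang and Townsend \cite{wt} for the largest principal angle.

\begin{lemma}\label{l:gauss}
Let $\Omega_1\in\mathbb R^{h\times c}$, $h\ge c$, and $\Omega_2\in\mathbb R^{h'\times c}$ be independent Gaussian matrices. Let $D_1,D_2$ be fixed diagonal matrices and put $F=D_1(\Omega_1^\dagger)^T\Omega_2^TD_2$. For fixed coordinate projectors $\Pi$ of the appropriate order,
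\[
\E\tr\big(\Pi\varphi(FF^T)\big)\le\frac{3c}h\|\Pi D_1\|_F\|D_2\|_F,\qquad \E\tr\big(\Pi\varphi(F^TF)\big)\le\frac{3c}h\|D_1\|_F\|\Pi D_2\|_F .
\]
\end{lemma}

\begin{proof}
By \eqref{jensen} for $-\varphi$, we may absorb $\Pi$ into $D_1$ or $D_2$. So let $\Pi=I$, in which case the two traces coincide. Let $s_i$ and $x_i$ be the singular values and left singular vectors of $\Omega_1$. Then
\[
\E[FF^T\mid\Omega_1]=\|D_2\|_F^2\sum_is_i^{-2}D_1x_ix_i^TD_1 .
\]
The map $N\mapsto\tr\varphi(N)$ is concave for $N\succeq0$. The Sherman--Morrison formula gives $\tr\varphi(N+yy^T)\le\tr\varphi(N)+\varphi(\|y\|_2^2)$. Given the singular values, each $x_i$ is uniform on the sphere. Two applications of Jensen's inequality therefore yield
\[
\E\tr\varphi(FF^T)\le\omega_c:=\E\sum_{i=1}^c\frac z{z+s_i^2},\qquad z=\frac{\|D_1\|_F^2\|D_2\|_F^2}h .
\]
We may assume $z>0$. The number $\omega_c/c$ is the mean of the $(1,1)$ entry of $z(\Omega_1^T\Omega_1+z)^{-1}$, and this entry does not decrease when columns are appended. So it suffices to prove $\omega_h\le3\sqrt{hz}$.

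Let $\Omega$ be an $h\times(h-1)$ Gaussian matrix, $R=(\Omega^T\Omega+z)^{-1}$ and $\xi=z\tr R$. Then $\tr(\Omega R\Omega^T)=h-1-\xi$. Gaussian integration by parts gives
\[
h\ge\E\tr(\Omega R\Omega^T)=\E\big[h\tr R-\tr(\Omega R^2\Omega^T)-(h-1-\xi)\tr R\big]\ge\E\xi^2/z,
\]
because $\tr(\Omega R^2\Omega^T)\le\tr R$. Thus $\omega_{h-1}\le\sqrt{hz}$. The smallest singular value $s_h$ of a square Gaussian matrix satisfies $\Prob\{s_h\le u\}\le1.1\sqrt h\,u$ by Lemma \ref{l:known}(i). By interlacing,
\[
\omega_h\le\omega_{h-1}+\E\frac z{z+s_h^2}\le\Big(1+1.1\,\frac\pi2\Big)\sqrt{hz}\le3\sqrt{hz}.\qedhere
\]
\end{proof}

\subsection{One deflation step}

Let $M$ be positive definite, with eigenvalues $\lambda_i$. A {\it step with $c$ columns} draws a Gaussian $\Omega$ with $c$ columns and forms $\mathcal Y=\Ra(M^{p/2}\Omega)$. It returns the compressions $H=M_{\mathcal Y}$ and $M'=M_{\mathcal Y^\perp}$. We write $\Pp$ for the projector onto $\mathcal Y^\perp$. Set
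\[
\delta=\tr(1-M)_+-\tr(1-M')_+ .
\]
Then $\delta\ge0$ by \eqref{jensen}. Since $\tr M=\tr H+\tr M'$, we have
\begin{equation}\label{balance}
\tr(M-1)_+-\tr(M'-1)_+=\tr(H-1)+\delta .
\end{equation}

\begin{lemma}\label{l:step}
Consider a step with $c$ columns, where $c$ is at most the order of $M$. Use coordinates in which $M={\rm diag}(\lambda_i)$.
\begin{enumerate}
\item[(a)] If $h\ge c$ and $\lambda_h\ge1$, then
\[\E\delta\le\frac{18c}{qh}\Big(\sum_{i\le h}\lambda_i^{-3q/2}\Big)^{1/2}\Big(\sum_{\lambda_i<1}\lambda_i^q\Big)^{1/2}.\]
\item[(b)] If $\lambda_c\ge1\ge\lambda_{c+1}$, then
\[\E\Big[\sum_{i\le c}\lambda_i-\tr H\Big]\le\frac{18}q\Big(\sum_{i\le c}\lambda_i^{-q/2}\Big)^{1/2}\Big(\sum_{i>c}\lambda_i^q\Big)^{1/2}.\]
\item[(c)] If $J\subseteq\{1,\ldots,c\}$, then $\E\sum_{i\in J}\Pp_{ii}\le3\big(\sum_{i\in J}\lambda_i^{-p}\big)^{1/2}\big(\sum_{i>c}\lambda_i^p\big)^{1/2}$.
\end{enumerate}
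\end{lemma}

\begin{proof}
In (a) and (b), denote the two sums on the right by $v$ and $w$.

(a) Let $M_1,\Omega_1$ correspond to the indices $i\le h$, and $M_2,\Omega_2$ to those with $\lambda_i<1$. Put $F=M_1^{-q}(\Omega_1^\dagger)^T\Omega_2^TM_2^{p/2}$. Let $Z$ have the block $-M_1^{-1/2}F$ in the first set of rows, $I$ in the second, and zeros elsewhere. Then $\Omega^TM^{p/2}Z=0$ and $Z^TZ\preceq I+F^TF$. Hence $\Gamma=Z(I+F^TF)^{-1}Z^T$ satisfies $0\preceq\Gamma\preceq\Pp$, and so $\tr(1-M')_+\ge\tr(\Gamma(1-M))$. This reads
\[
\delta\le\tr\big((1-M_1^{-1})\varphi(FF^T)\big)+\tr\big((1-M_2)\varphi(F^TF)\big).
\]
For $N=M_1^{-1}$ and $N=M_2$, write $1-N=\int_0^1\mathbf 1[N<u]\,du$. We have
\[
\sum_{i\le h,\ 1/\lambda_i<u}\lambda_i^{-2q}\le u^{q/2}v,\qquad\sum_{\lambda_i<u}\lambda_i^p\le u^{q+1}w .
\]
Lemma \ref{l:gauss} gives $\E\delta\le\frac{3c}h\sqrt{vw}\,\big(\frac4{q+4}+\frac2{q+3}\big)$, which proves (a).

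(b), (c) Now split the indices into $i\le c$ and $i>c$, and put $F=M_1^{-p/2}\Omega_1^{-T}\Omega_2^TM_2^{p/2}$. Then $\mathcal Y^\perp$ is the range of $\big[{-F\atop I}\big]$. The diagonal blocks of $\Pp$ are therefore $\varphi(FF^T)$ and $I-\varphi(F^TF)$, and (c) follows from Lemma \ref{l:gauss}. Moreover,
\[
\sum_{i\le c}\lambda_i-\tr H=\tr\big((M_1-1)\varphi(FF^T)\big)+\tr\big((1-M_2)\varphi(F^TF)\big).
\]
As in (a), the second term has mean at most $6\sqrt{vw}/q$. For the first, use $M_1-1=\int_1^\infty\mathbf 1[M_1>u]\,du$ and $\sum_{\lambda_i>u}\lambda_i^{-p}\le u^{-3q/2-1}v$. Its mean is at most $12\sqrt{vw}/(3q-2)\le12\sqrt{vw}/q$.
\end{proof}

We need two weighted counts of eigenvalues. For $t>0$ let
\[
d_t(M)=\sum_i\min\{1,(\lambda_i/t)^q\},\qquad K_t(M)=\sum_i\kappa(\lambda_i/t),\qquad\kappa(x)=\min\{x^q,x^{-q/2}\}.
\]
Thus $K_t\le d_t$. The first count includes every eigenvalue above $t$, whereas the second discounts those far from $t$ on either side. By \eqref{inter}, $d_t$ does not increase under compression.

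Suppose that $M$ has exactly $c\le b$ eigenvalues in $[1,\infty)$. In a step with $b$ columns, $\tr(H-1)_+$ is at least the value of $\tr(H-1)$ obtained from the first $c$ columns of $\Omega$. So (b) and $\sqrt{vw}\le(v+w)/2$ give
\begin{equation}\label{last}
\E\big[\tr(M-1)_+-\tr(H-1)_+\big]\le9K_1(M)/q .
\end{equation}

\subsection{The complete deflation}

A {\it complete run} starts from $M_0=M$ and repeats independent steps with $b$ columns until the space is exhausted. Step $\ell$ produces $H_\ell$ and $M_\ell$. If $M$ is the restriction of $AA^T$ to $\Ra(A)$, this is Algorithm \ref{alg} without step 4. Indeed, $M_\ell$ is then the restriction of $A_\ell A_\ell^T$ to $\Ra(A_\ell)$, and $A_\ell\Omega$ is distributed as $M_\ell^{1/2}$ times a Gaussian matrix. Define the {\it loss at level $t$} by
\[
G_t(M)=\tr(M-t)_+-\sum_\ell\tr(H_\ell-t)_+\ \ge0 .
\]
We first prove a coarse estimate, and then use it to obtain a local one.

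\begin{lemma}\label{l:coarse}
$\E G_t(M)\le Ct\,d_t(M)/q$.
\end{lemma}

\begin{proof}
Scale so that $t=q/(q+1)$, and put $d=d_t(M)$. Then $d_1(M_\ell)\le d$ for all $\ell$. Call $M_\ell$ {\it steep} if, for some $h\ge b$,
\[
\lambda_h(M_\ell)\ge1\qquad\text{and}\qquad h\,\lambda_h(M_\ell)^{3q/2}\ge36^2d .
\]
For a step from a steep matrix, Lemma \ref{l:step}(a) gives $\E\delta\le b/(2q)\le(1-t)b$. The right side of \eqref{balance} is at most $\tr(H-t)_++\delta-(1-t)b$. Let $S\ge0$ be the first index for which $M_S$ is not steep. Summing over the first $S$ steps, we get
\[
\E\Big[\tr(M-1)_+-\sum_{\ell\le S}\tr(H_\ell-t)_+\Big]\le\E\tr(M_S-1)_+ .
\]
Also $\tr(M-t)_+\le\tr(M-1)_++(1-t)d$. Consequently
\[
\E G_t(M)\le d/q+\E\big[\tr(M_S-1)_+-\tr(H_{S+1}-1)_+\big].
\]

Condition on $M_S$. Let $\mu_i$ be its eigenvalues, and let $k\le d$ be the number of them in $[1,\infty)$. If $k\le b$, apply \eqref{last}. If $k>b$, then $\mu_i^{3q/2}\le36^2d/i$ for $b\le i\le k$. It follows that
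\[
b\mu_b^{2-q}\le Cd,\qquad\sum_{i>b}\mu_i^q\le d+C\sum_{i\le d}(d/i)^{2/3}\le Cd .
\]
The expression in the last expectation is at most
\[
\sum_{i>b}(\mu_i-1)_++\Big(\sum_{i\le b}\mu_i-\tr H_{S+1}\Big).
\]
The first term is at most $\sum_{i>b}\mu_i^q/q\le Cd/q$. By Lemma \ref{l:step}(b) applied to $M_S/\mu_b$, the second has mean at most $\frac{18}q\big(b\mu_b^{2-q}\sum_{i>b}\mu_i^q\big)^{1/2}\le Cd/q$.
\end{proof}

Lemma \ref{l:coarse} charges each large eigenvalue at every level below it. Integrating it as in \eqref{psi} would produce a term $q^{-1}\sum_{\sigma_i>\tau}\log(\sigma_i/\tau)$, which has the wrong rate and depends on conditioning. The next theorem removes both problems.

\begin{theorem}\label{t:local}
For every positive definite $M$, every block size and every $t>0$,
\[
\E G_t(M)\le Ct\,K_t(M)/q .
\]
\end{theorem}

\begin{proof}
Scale so that $t=1$. Put $K=K_1(M)$, and let $k$ be the number of eigenvalues $\lambda_i\ge1$ of $M$. Let $S$ be the first $\ell\ge0$ such that $\ell b\ge k$ or $M_\ell$ has at most $b$ eigenvalues in $[1,\infty)$. Define the bounded nondecreasing sequence
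\[
y_\ell=K+q\big(\tr(1-M)_+-\tr(1-M_\ell)_+\big).
\]
Its increments are $q$ times the values of $\delta$.

For $x'\ge x$, both $\kappa$ and $\min(1,x^q)$ increase between $x$ and $x'$ by at most $q\big((1-x)_+-(1-x')_+\big)$. Apply this with $x=\lambda_{i+\ell b}$ and $x'=\lambda_i(M_\ell)$, and sum over the eigenvalues of $M_\ell$. For $\ell\le S$ we obtain
\begin{equation}\label{feedback}
K_1(M_\ell)\le y_\ell,\qquad\text{and}\qquad d_1(M_\ell)\le y_\ell\ \text{ if }\ell b\ge k .
\end{equation}
By \eqref{balance}, $G_1(M)\le y_S/q+G_1(M_S)$, where the last term refers to the rest of the run. Given the first $S$ steps, that term has mean at most $Cy_S/q$. This follows from \eqref{feedback} and Lemma \ref{l:coarse} if $Sb\ge k$, and from \eqref{feedback} and \eqref{last} otherwise. It remains to prove $\E y_S\le CK$.

Put $k_\ell=k-\ell b$. Suppose that $\ell<S$ and $k_\ell\ge2b$, and take $h=\lceil k_\ell/2\rceil\ge b$. At least $k_\ell/2$ eigenvalues of $M$ lie in $[1,\lambda_{h+\ell b}]$, so
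\[
\lambda_h(M_\ell)^{-q/2}\le\lambda_{h+\ell b}^{-q/2}\le\min(1,2K/k_\ell).
\]
Let $\eta(x)=x^{-1/2}\min(1,K/x)$. Lemma \ref{l:step}(a) and \eqref{feedback} give
\[
\E[y_{\ell+1}-y_\ell\mid\text{first $\ell$ steps}]\le18\,b\,\eta(k_\ell/2)\sqrt{y_\ell}.
\]
Let $\ell_0$ be the number of $\ell\ge0$ with $k_\ell\ge2b$. Since $\eta$ is decreasing,
\[
\sum_{\ell<\ell_0}b\,\eta(k_\ell/2)\le\int_0^\infty\eta(x/2)\,dx=8\sqrt K .
\]
Put $\bar y=\E y_{\min(S,\ell_0)}$. The monotonicity of $y_\ell$ and the Cauchy--Schwarz inequality give $\bar y\le K+144\sqrt{K\bar y}$, whence $\bar y\le145^2K$.

At most two further steps occur up to time $S$. For each of them, Lemma \ref{l:step}(a) with $h=b$ bounds the conditional mean increment by $9K_1(M_\ell)\le9y_\ell$. Hence $\E y_S\le100\bar y\le CK$.
\end{proof}

\begin{corollary}\label{c:full}
A complete run satisfies $\E\big[\tr\psi(M)-\sum_\ell\tr\psi(H_\ell)\big]\le Cd_1(M)/q^2$.
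\end{corollary}

\begin{proof}
By \eqref{psi}, the left side is $\int_1^\infty\E G_t(M)\,t^{-2}dt$. Apply Theorem \ref{t:local} and
\[
\int_1^\infty\kappa(\lambda/t)\,\frac{dt}t\le\frac3q\min(1,\lambda^q).\qedhere
\]
\end{proof}

\subsection{The stopping rule}

Without oversampling, an unlucky block can stop the algorithm while large singular values remain. We show that this costs no more than the complete run already loses.

\begin{theorem}\label{t:stop}
Let $T$ be the first index with $\lambda_{\min}(H_T)<1$, or the last index of the run if there is none. Then $\E\tr\psi(M_T)\le Cd_1(M)/q^2$.
\end{theorem}

\begin{proof}
Put $d=d_1(M)$. Each $M_\ell$ has at most $d$ eigenvalues in $[1,\infty)$, and the $q$th powers of its other eigenvalues sum to at most $d$. We may assume $d\ge1$, since otherwise $\psi(M_T)=0$.

{\it Step 1: the number of blocks.} Let $t=q/(q+1)$. At most $t^{-q}d\le ed$ eigenvalues of $M$ exceed $t$. Therefore
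\[
(1-t)(T-1)b\le\sum_\ell\big[\tr(H_\ell-t)_+-\tr(H_\ell-1)_+\big]\le(1-t)ed+G_1(M),
\]
where we used $G_t(M)\ge0$. Lemma \ref{l:coarse} gives $\E T\le1+Cd/b$.

{\it Step 2: early stops are unlikely.} Fix $\rho\ge2$. Call $M_\ell$ {\it tame} if
\[
\lambda_{b+i}(M_\ell)^{q+1}\le9\rho d/i\qquad\text{for all }1\le i\le d .
\]
Suppose this fails at $i$, and put $\Lambda=\lambda_{b+i}(M_\ell)$. Then $\Lambda^{q+1}>18$, so $\Lambda\ge1+1/q$ and $b+i\le d$. Work in an eigenbasis of $M_\ell$. Let $\Omega_1$ consist of the first $b+i$ rows of the next Gaussian matrix $\Omega$. Let $N$ be the part of $M_\ell$ with eigenvalues below $1$, and $\Omega_2$ the corresponding rows. Note that
\[
\lambda^p(\lambda-1)\ge\frac{\Lambda^{2q+2}}{q+1}\quad(\lambda\ge\Lambda),\qquad\lambda^p(1-\lambda)\le\frac{\lambda^q}{q+1}\quad(0<\lambda<1).
\]
If $\lambda_{\min}(H_{\ell+1})<1$, then $\Omega^TM_\ell^p(M_\ell-1)\Omega$ has a negative eigenvalue, and hence
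\[
\Lambda^{q+1}\sigma_{\min}(\Omega_1)\le\|N^{q/2}\Omega_2\|_2 .
\]
By Lemma \ref{l:known}(ii), the right side has $L^{i+1}$ norm at most $\sqrt d+\sqrt b+\sqrt{i+1}\le3\sqrt d$. It is independent of $\Omega_1$. By Lemma \ref{l:known}(i), the conditional probability of $\lambda_{\min}(H_{\ell+1})<1$ is at most
\[
\Big(\frac{3e\sqrt{(b+i)d}}{(i+1)\Lambda^{q+1}}\Big)^{i+1}\le\Big(\frac{b+i}d\Big)^{(i+1)/2}\rho^{-i-1}\le\frac{b(1+i)}{d\rho^{i+1}}\le\frac{2b}{d\rho^2}.
\]
A matrix that is not tame has order greater than $b$, so a step from it is not the last of the run. Such a matrix can occur only if $b<d$. Summing over the steps and using Step 1, we obtain
\begin{equation}\label{early}
\Prob\{M_{T-1}\text{ is not tame}\}\le C\rho^{-2}.
\end{equation}

{\it Step 3: one step from a tame matrix.} Let $S\ge0$ be the first index for which $M_S$ is tame. Condition on $M_S$, and call its eigenvalues $\mu_i$. Fix an integer $1\le j\le d$, and put
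\[
x=d/j,\qquad c=b+j-1,\qquad\alpha=p/(q+1)\in[3/2,2).
\]
We estimate $\lambda_{2j-1}(M_{S+1})$, which is zero unless the order of $M_S$ exceeds $c$. Append $j-1$ independent Gaussian columns to step $S+1$. Let $M''$ and $\Pp$ belong to this enlarged step. By \eqref{inter}, $\lambda_{2j-1}(M_{S+1})\le\lambda_j(M'')$. Tameness gives
\[
w:=\sum_{i>c}\mu_i^p\le d+\sum_{i\ge j}(9\rho d/i)^\alpha\le Cj(\rho x)^\alpha .
\]
For $u\ge1$, treat the indices $i\le c$ by Lemma \ref{l:step}(c) and simply count the others:
\[
\E\tr\big(\Pp\mathbf 1[M_S>u]\big)\le3\sqrt{dwu^{-p}}+\min(d,wu^{-p})\le4\sqrt{dw}\,u^{-p/2}.
\]
Integration and \eqref{jensen} give $\E\tr(M''-u)_+\le8\sqrt{dw}\,u^{1-p/2}/q$. If $\lambda_j(M'')>s:=(1+1/q)u$, then $\tr(M''-u)_+\ge ju/q$. Since $(1+1/q)^p\le8$, Markov's inequality gives, for $s\ge1+1/q$,
\begin{equation}\label{tame}
\Prob\{\lambda_{2j-1}(M_{S+1})>s\}\le\frac{C\sqrt{dw}}{j\,s^{p/2}}\le C\rho^{\alpha/2}\zeta^{(1+\alpha)/2},\qquad\zeta:=x\,s^{-p/(1+\alpha)} .
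\end{equation}
The last bound does not depend on $M_S$, so it also holds unconditionally.

{\it Step 4: summation.} If $M_{T-1}$ is tame, then $T\ge S+1$, and $M_T$ is a compression of $M_{S+1}$. For $\zeta\le1$, take $\rho=2\zeta^{-5/11}$ in \eqref{early} and \eqref{tame}. We have $\frac12+\frac{3\alpha}{11}\ge\frac{10}{11}$ and $\frac p{1+\alpha}\ge\frac35(q+1)$. Hence
\[
\Prob\{\lambda_{2j-1}(M_T)>s\}\le C\zeta^{10/11}\le C(d/j)^{10/11}s^{-\gamma},\qquad\gamma=\tfrac6{11}(q+1).
\]
This bound is trivial if $\zeta>1$ or $1\le s<1+1/q$, so it holds for all $s\ge1$. Since $\gamma-1\ge q/11$,
\[
\int_1^\infty\psi'(s)s^{-\gamma}ds=\frac1{\gamma(\gamma-1)}\le\frac C{q^2}.
\]
Finally, $\tr\psi(M_T)\le2\sum_{j\le d}\psi(\lambda_{2j-1}(M_T))$ and $\sum_{j\le d}(d/j)^{10/11}\le11d$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Run Algorithm \ref{alg} on any matrix $A$ with $b\ge1$, $q\ge1$ and $0\le\theta\le\tau$. Then each of the three quantities in \eqref{three} has expectation at most
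\[
\frac C{q^2}\sum_i\min\{1,(\sigma_i/\tau)^{2q}\}.
\]
In particular, \eqref{main} holds for $X^{\rm row}$ and for $X^{\rm svd}$. If $\theta\le\sigma_n$, then $A=QLP^T$ and, with $L$ chosen to have positive diagonal,
\begin{equation}\label{diag}
\E\|\widehat\Sigma^{-1}L-I\|_F^2\le Cn/q^2 .
\end{equation}
\end{theorem}

\begin{proof}
Scale so that $\tau=1$, and continue the algorithm to a complete run. Since $\theta\le1$, the algorithm keeps every column of the first $T$ blocks whose estimate is at least $1$. By \eqref{jensen}, $\sum_{\ell>T}\tr\psi(H_\ell)\le\tr\psi(M_T)$. Thus
\[
\Df\le\Big[\tr\psi(M)-\sum_\ell\tr\psi(H_\ell)\Big]+\tr\psi(M_T).
\]
Corollary \ref{c:full} and Theorem \ref{t:stop} give $\E\Df\le Cd_1(M)/q^2$. Now apply Theorem \ref{t:det} and \eqref{step}. If $\theta\le\sigma_n$, no column is deleted and $L$ does not depend on $\tau$. Taking $\tau=\sigma_n$ gives \eqref{diag}.
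\end{proof}

A long tail of small singular values can dominate $\|A-X_\tau\|_F$. In the first bound of \eqref{main}, however, such a tail is damped geometrically in $q$.

\begin{remark}
Other shrinkage rules are covered as well. Let $\beta$ be Lipschitz on $[0,1]$ with $\beta(1)=0$. Replace the multiplier $(1-\tau/\sigma)_+$ by $\beta(\min(1,\tau/\sigma))$, both in the exact map and in step 7. Then \eqref{exact}, and hence the first bound of \eqref{main}, holds as an inequality with the extra factor ${\rm Lip}(\beta)^2$.
\end{remark}

\section{Examples and lower bounds}

In place of numerical experiments, we give test matrices for which the limits of Theorem \ref{t:main} can be proved. Throughout this section $\theta=\tau$.

\subsection{Entrywise shrinkage}

\begin{proposition}\label{p:ent}
Let $A$ have $n$ distinct positive singular values, where $2b$ divides $n$, and let $q\ge0$. Almost surely, for all sufficiently small $\tau$,
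\[
\|X^{\rm ent}-X_\tau\|_F\ge\Big(\frac12\sqrt{n/b}-1\Big)\|A-X_\tau\|_F .
\]
\end{proposition}

\begin{proof}
For $\tau<\sigma_n$ we have $A=QLP^T$, with factors independent of $\tau$, and $\|A-X_\tau\|_F=\tau\sqrt n$. Let $\nu$ be the number of nonzero entries of $L$. For small $\tau$ we have $\|A-X^{\rm ent}\|_F=\tau\sqrt\nu$. By the triangle inequality, it suffices to show $\nu\ge n^2/(4b)$.

Given the earlier blocks, $\Ra(Q_\ell)$ is the range of a nondegenerate Gaussian matrix in the remaining space. Hence an event about these subspaces that is null for uniformly chosen blocks is also null here.

Let $\mathcal S$ be spanned by the first $h=n/(2b)$ blocks, and identify $\Ra(A)$ with $\mathbb R^n$. The polynomial $\det[Z~~MZ]$ in $Z\in\mathbb R^{n\times n/2}$ is nonzero, as the columns $u_{2i-1}+u_{2i}$ show. So $\mathcal S\cap M\mathcal S=\{0\}$ almost surely.

For $j\le n/2$, the $j$th column of $AP$ is a nonzero vector of $M\mathcal S$, determined up to sign by the first $h$ blocks. It therefore has a nonzero component in $\mathcal S^\perp$, and almost surely it is orthogonal to none of the last $h$ blocks. Each of the first $n/2$ columns of $L=Q^TAP$ thus has at least $h$ nonzero entries.
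\end{proof}

Small thresholds do occur in practice, since the augmented Lagrangian iteration in \cite{ly} decreases $\tau$ geometrically. The failure is one of uniformity. Both $\mathscr S_\tau$ and ${\sf shrink}(\cdot,\tau)$ are nonexpansive in the Frobenius norm, and they agree at $\widehat\Sigma$. For $\tau\le\sigma_n$ and $q\ge1$, \eqref{diag} therefore gives $\E\|X^{\rm ent}-X_\tau\|_F^2\le Cn\|A\|_2^2/q^2$. Row shrinkage replaces $\|A\|_2$ by $\tau$ in this bound.

\subsection{Sharpness of the rate}

\begin{proposition}\label{p:sharp}
For every $b\ge1$ and $q\ge1$ there are matrices $A$ of arbitrarily large order with each of the following properties.
\begin{enumerate}
\item[(a)] $\E\|X^{\rm row}-X_\tau\|_F^2\ge c_0q^{-2}\|A-X_\tau\|_F^2$ for every $\tau\le\sigma_n$.
\item[(b)] $\E\|X^{\rm svd}-X_\tau\|_F^2\ge c_0q^{-2}\|A-X_\tau\|_F^2$ for $\tau=1$.
\end{enumerate}
\end{proposition}

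\begin{proof}
(a) Take an even $n\ge\max(16b,256)$. Let the singular values be $1+1/q$ and $1$, each $n/2$ times. Consider a block preceded by at most $n/4$ columns. Each of the two eigenspaces of $M$ meets the remaining space in a subspace of dimension at least $n/4$. These two subspaces consist of eigenvectors of the current $M_\ell$.

By Lemma \ref{l:known}(ii),(iii), the following holds with conditional probability at least $1-3e^{-n/128}>1/2$. We have $\|\Omega\|_2\le11\sqrt n/8$, and the components of $\Omega$ in both subspaces have smallest singular value at least $\sqrt n/8$. Since $(1+1/q)^p\le8$, every unit vector of the block then has a projection of length at least $1/88$ on each eigenspace.

Each column $\hat u_j$ of such a block contributes at least $c_0\tau^2/q^2$ to
\[
\|X^{\rm row}-X_\tau\|_F^2=\tau^2\sum_{i,j}\pi_{ij}(1-\sigma_i/\hat\sigma_j)^2 ,
\]
which is the identity in \eqref{exact}. The blocks considered contain at least $n/4$ columns, and $\|A-X_\tau\|_F^2=n\tau^2$.

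(b) Let $\epsilon=1/(2p)$ and $k\ge2b$. Give $M$ the eigenvalue $1+\epsilon$ with multiplicity $k$ and $1-\epsilon$ with multiplicity $9k$. Note that $(1+\epsilon)^p\le4(1-\epsilon)^p$. If the first sampled vector has Rayleigh quotient at least $1$, then the first $k$ coordinates of its Gaussian vector carry at least $1/5$ of the squared length. Their mean share is $1/10$, so this has probability at most $1/2$.

Otherwise the algorithm stops with $r<b$. By the Eckart--Young theorem, the squared error is then at least $\frac k2(\sqrt{1+\epsilon}-1)^2$, whereas $\|A-X_\tau\|_F^2\le10k$.
\end{proof}

\subsection{No power steps}

The background estimation experiment in \cite{ly} uses $q=0$. In that case no shrinkage rule has a relative error bounded uniformly in $A$ and $b$.

\begin{proposition}
Let $q=0$, $\tau=1$ and $s>1$. Let $A$ be square with $AA^T={\rm diag}(sI_b,b^{-1}I_{b^2})$. As $b\to\infty$, with probability tending to one, every $X$ with $\Ra(X)\subseteq\Ra(Q)$ satisfies
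\[
\frac{\|X-X_\tau\|_F^2}{\|A-X_\tau\|_F^2}\ge\frac{(\sqrt s-1)^2}{1+\sqrt{1+4s}}-o(1).
\]
The limiting lower bound tends to infinity with $s$.
\end{proposition}

\begin{proof}
In the first step, write $Y=M^{1/2}\Omega$ and $W=\Omega_1^T\Omega_1/b$, where $\Omega_1$ consists of the first $b$ rows. By Lemma \ref{l:known}, in spectral norm and in probability,
\[
Y^TY/b=sW+I+o(1),\qquad Y^TMY/b=s^2W+o(1),\qquad\lambda_{\min}(W)=o(1).
\]
So the algorithm stops in the first block with probability tending to one. In that case $\|X-X_\tau\|_F^2\ge(\sqrt s-1)^2\sum_{i\le b}\Pp_{ii}$. The Marchenko--Pastur law \cite{mp} for square Gaussian matrices gives
\[
\frac1b\sum_{i\le b}\Pp_{ii}=\frac1b\tr(I+sW)^{-1}+o(1)\longrightarrow\frac2{1+\sqrt{1+4s}} .
\]
Since $\|A-X_\tau\|_F^2=2b$, the claim follows.
\end{proof}

\section{Conclusion}

Blocked randomized deflation does approximate singular value thresholding, provided that at least one power step is taken and the rows of the triangular factor are shrunk rather than its entries. The worst-case relative root-mean-square error is then of exact order $1/q$, for every block size, and an SVD of the factor does not improve this order. The underlying reason is that the loss at each level is controlled by the nearby singular values. This also makes the factor nearly diagonal for every input matrix. The constants in the proofs are large and have not been optimized, and rounding errors are not covered.

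\end{document}
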